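# Adjusted Hamiltonian MCMC for Rough Target Densities from Every Starting Point

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Hamiltonian MCMC method with randomized time integration is constructed that is exactly reversible for every target distribution $\mu(dx)\propto e^{-U(x)}dx$ with $U\in C^1(\mathbb R^d)$. Suppose that $U$ is $K$-strongly convex and $L$-gradient Lipschitz, and that the method is tuned with these constants. Then $n$ transitions bring it within total variation distance $(15/16)^n$ of $\mu$, from every starting point $x$. With $\kappa=L/K$, accuracy $\varepsilon$ costs an expected $\widetilde O\big((\kappa^{1/2}d^{1/4}+\kappa)\log(1/\varepsilon)\big)$ evaluations of $U$ and $\nabla U$, plus $O(\kappa\log(1+U(x)-\min U))$. No warm start, unadjusted warm-up or Hessian regularity is required. The exponent $1/4$ cannot be lowered by any chain that preserves its target for all smooth potentials. The integrator cancels large energy errors by a single momentum kick, and the convergence proof uses a discrete-time entropy inequality derived from the symmetrized Talagrand inequality.

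## 1. Introduction

Hamiltonian Monte Carlo (HMC) explores a target $\mu(dx)\propto e^{-U(x)}dx$ along numerical trajectories of Hamiltonian dynamics. An accept/reject step makes $\mu$ exactly invariant, even if the user's beliefs about $U$ are wrong. We take this property as a definition. A sampler is *adjusted* if each transition uses almost surely finitely many evaluations of $(U,\nabla U)$ and preserves $\mu$ for every $U\in C^1$ with $e^{-U}$ integrable. Further assumptions on $U$ may affect only its speed.

Two things make adjustment expensive. The first is a *rough* target, where $\nabla U$ is Lipschitz but the Hessian may oscillate at every scale. The second is an atypical starting point. If the chain starts at the bottom of a small well in every coordinate, the energy errors of the coordinates share a sign, and most proposals are rejected.

Bou-Rabee and Marsden [7] showed that randomized time integration handles rough targets and arbitrary starts for *unadjusted* HMC. They also introduced adjustable randomized integrators. They left open whether adjusted HMC admits complexity bounds logarithmic in $1/\varepsilon$ for rough targets and without a warm or feasible start [7, §1.1]. We give such a bound for a new integrator, with the optimal power of the dimension.

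### 1.1. State of the Art

In this discussion $U$ is $K$-strongly convex and $L$-gradient Lipschitz, and $\kappa=L/K$.

The Metropolis-adjusted Langevin algorithm mixes in $\widetilde O(\kappa d^{1/2})$ steps from a warm start [19]. With a fixed step size it can need $\widetilde\Omega(\kappa d)$ steps from an exponentially warm start [14]. The bounds for adjusted HMC with Verlet integration in [6, 11, 12] require a Lipschitz Hessian and a warm or specially chosen initial law. In particular, Chen, Gatmiry and Jiang [12] obtain the exponent $1/4$ from a warm start when the Hessian is Lipschitz in Frobenius norm. Warm starts can be supplied by first running a different, unadjusted chain [1, 21]. This does not bound the spectral gap of the adjusted chain, or its escape time from a bad state.

Samplers that give up exact invariance have advanced further. The closest work to ours is the proximal bouncy particle sampler of Chen, Chewi, Lu and Zhang [8]. It handles rough targets with $\widetilde O(\kappa^{1/2}d^{1/4})$ queries from a warm start; see also [20]. Its implementation truncates the bounce rate and approximates conditional draws, so it is not adjusted. Without a warm start, the available bounds include $\widetilde O(\kappa^{7/6}d^{1/6}+\kappa^{1/2}d^{1/4})$ [8, 9] and $\widetilde O(\kappa d^{1/5})$ [10]. For $\kappa=2$, a known minimizer and constant accuracy, $d^{o(1)}$ queries suffice [17].

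We know of no earlier bound below order $d^{1/2}$ for an adjusted chain on rough targets that holds from every starting point.

### 1.2. Short Summary of Main Results

We construct an adjusted, reversible kernel $P$ (Theorem 4). If $U$ is $K$-strongly convex and $L$-gradient Lipschitz, and $P$ is tuned with $K$ and $L$, then Theorem 9 gives
$$\sup_{x\in\mathbb R^d}\|P^n(x,\cdot)-\mu\|_{\rm TV}\le(15/16)^n .$$
The expected number of queries in the first $n$ transitions from $x$ is at most
$$C\,n\,(\kappa^{1/2}d^{1/4}+\kappa)\log^{13}(2d\kappa)+C\kappa\log\big(1+U(x)-\min U\big).\tag{1}$$
The tuning does not depend on the accuracy, and $P$ has spectral gap at least $1/16$. For fixed $\kappa\ge2$, the dependence on $d$ is optimal among adjusted samplers up to logarithms (Proposition 10).

The basic integration step has the form used in [7],
$$x'=x+hv-\tfrac12h^2g,\qquad v'=v-hg,\tag{2}$$
with a random force $-g$. Following [8], we realize (2) as a half-turn of an auxiliary oscillator $(w,p)$, with bounces off a residual potential $V$. The bounces go back to the boomerang sampler [5], and their discrete form to [18]. Three further ingredients give the theorem.

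1. **Exactness without a rate bound.** Bounce times are drawn from values of $V$ on a dyadic tree. Truncation on this tree is symmetric under time reversal, so it creates no bias.

2. **A large energy error supplies its own correction.** If $V$ changes by a large amount along the half-turn, bisection finds a time where $|\langle\nabla V,p\rangle|$ is large. Since $|\nabla V|$ is small, one kick there removes much more kinetic energy than the error. The surplus compensates for the small probability that the reverse move guesses the same kick.

3. **Entropy contraction in discrete time.** Lemma 7 converts approximate identities between conditional means into contraction of relative entropy. It is a discrete counterpart of the continuous-time entropy estimates in [15, 16], and the use of an optimal transport map follows [15]. Its proof applies an inequality of Fathi [13] to conditional laws.

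These results concern the sampler defined below, which uses values of $U$ as well as gradients. They give no new bound for adjusted HMC with Verlet integration. We do not claim that the dependence on $\kappa$ is optimal, or that the constants are practical.

### 1.3. Organization of the Paper

Section 2 defines the sampler and derives the theorems from a few lemmas. Section 3 supplies the deferred proofs. Appendix A shows that the exponent $1/4$ is sharp.

## 2. Adjusted HMC with randomized time integration

### 2.1. Notation

A query returns $(U(y),\nabla U(y))$ at one point $y$, and arithmetic is exact. Write $\gamma=\mathcal N(0,I_d)$, $\mathrm{KL}$ for relative entropy and $\mathcal W_2$ for the $L^2$-Wasserstein distance. The letter $C$ denotes universal constants.

The hyperparameters are computed from $d$ and two numbers $0<K\le L$. Put $\kappa=L/K$ and $\ell=\lceil C_0\log(2d\kappa)\rceil$, where $C_0$ is a large universal constant. Constants in estimates written in terms of $\ell$ do not depend on $C_0$, so we may take $\ell$ as large as needed.

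If $d<\kappa^2\ell^{28}$, each transition first appends independent $\mathcal N(0,1/K)$ coordinates to reach dimension $\lceil\kappa^2\ell^{28}\rceil$, and drops them at the end. This preserves reversibility and costs no queries. In Sections 2 and 3, $d$, $U$ and $\mu$ refer to the enlarged problem, except in the statements of Theorems 4 and 9. Thus
$$\kappa^2\ell^{28}\le d\le e^{\ell/100}.\tag{3}$$
Set
$$\beta=\ell^{-3}d^{-1/2},\quad a=\sqrt{\beta/L},\quad h=2a,\quad N=\lceil 10/(a\sqrt K)\rceil,$$
$$\eta=e^{-\ell},\quad \delta=\ell^{-2},\quad D=d\ell,\quad M=4^\ell,\quad t=\pi/M.$$

We describe a phase point $(x,v)$ by the pair $(x,m)$, where $m=x+av$ is the midpoint of the next step. Let $\Pi$ be the law of $(x,m)$ when $(x,v)\sim\mu\otimes\gamma$. Its second marginal is $\mu_a=\mu*\mathcal N(0,a^2I_d)$. Given $m$, the position has law
$$\Pi_m(dx)\propto \exp\big(-U(x)-|x-m|^2/(2a^2)\big)dx,$$
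whose mean we denote by $\bar x(m)$. The velocity flip $R(x,m)=(x,2x-m)$ is an involution that preserves $\Pi$. Kernels are composed from left to right.

### 2.2. Adjustable Kernels

Our subroutines may abort, so they define sub-Markov kernels. The following notion is a variant of the one in [7, Appendix A]. For pairs of forward and reverse proposals, see also [2].

**Definition 1.** The kernel $F$ of an algorithm is *adjustable* for a law $\lambda$ if a second algorithm has a sub-Markov kernel $F^\dagger$ such that, for every potential,
$$\lambda(dz)F(z,dz')=\lambda(dz')F^\dagger(z',dz).$$

In this case $\lambda F\le\lambda$. Running $F$ or $F^\dagger$ with equal probability, and returning the input after an abort, gives a $\lambda$-reversible Markov kernel.

Adjustability is preserved by mixtures and compositions, since $(F_1F_2)^\dagger=F_2^\dagger F_1^\dagger$. It is also preserved by drawing and later discarding auxiliary variables, and by aborting on a condition symmetric in input and output.

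The next lemma allows a move to be selected by an arbitrary rule, provided that it lowers the energy enough.

**Lemma 2 (Adaptive moves).** *Let $\lambda\propto e^{-H}$ on $\mathbb R^{2d}$. Let $\Psi_1,\dots,\Psi_n$ be volume-preserving bijections that can be evaluated along with their inverses, where $n\le e^{2\ell^2-\ell}$. Consider a procedure that, on input $z$, aborts, ends normally, or proposes an index $i$. Assume that its normal endings define an adjustable kernel $S$.*

*Complete the procedure as follows. Abort at the outset with probability $\eta$. After a proposal $i$, move to $\Psi_i(z)$ if*
$$H(\Psi_i(z))\le H(z)-2\ell^2,\tag{4}$$
*and abort otherwise. Then the completed procedure is adjustable.*

*Proof.* Let $s(z,i)$ be the probability of proposing $i$. On input $z'$, the adjoint runs $S^\dagger$ with probability $1-\eta$. Otherwise it draws $i$ uniformly, puts $z=\Psi_i^{-1}(z')$, and runs the original procedure from $z$. If that run proposes $i$ and (4) holds, the adjoint moves to $z$ with probability
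$$(1-\eta)\,n\,\eta^{-1}e^{H(z')-H(z)}\le1.$$
It aborts in the remaining cases. Under (4), this move has total probability $(1-\eta)s(z,i)e^{H(z')-H(z)}$. Since $\Psi_i$ preserves volume, it balances the forward move. ∎

### 2.3. Definition of the Algorithm

**Local coordinates.** Given $(x,m)$, draw independent $\zeta,p\sim\gamma$, and draw $u$ uniformly from the sphere of radius $\delta$. Put
$$\hat m=m-a^2\nabla U(m),\qquad g=\nabla U(\hat m+a\zeta)+u/a,$$
$$X(w)=m-a^2g+aw,\qquad V(w)=U(X(w))-a\langle g,w\rangle .$$
Define $w$ by $x=X(w)$. Write $z=(w,p)$ and $V(z)=V(w)$. If $x\sim\Pi_m$, then given $m$ and $g$ the variable $z$ has density proportional to $e^{-H}$, where
$$H(z)=|z|^2/2+V(w).$$
Replacing $w$ by $-w$ and then applying $R$ gives exactly (2).

We use the volume-preserving maps
$$\rho z=(w\cos t+p\sin t,\;p\cos t-w\sin t),\qquad \mathcal Sz=(w,-p),$$
$$Bz=\Big(w,\;p-2\frac{\langle p,\nabla V(w)\rangle}{|\nabla V(w)|^2}\nabla V(w)\Big),\qquad \mathcal K_\pm z=(w,\;p\mp\ell^3\nabla V(w)),$$
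with $Bz=z$ if $\nabla V(w)=0$. Note that $\rho^Mz=-z$. Let
$$q(z)=1-\exp\big(-(V(\rho z)-V(z))^+\big).$$

**The dyadic tree.** An *orbit* is a sequence $z_0,\dots,z_M$ with $z_{r+1}=\rho z_r$. The dyadic intervals $I=[r,r')\subset[0,M)$ with integer endpoints form a binary tree of depth $2\ell$. We identify the leaf $[r,r+1)$ with $r$. Let $\mathcal D[k,k')$ be the set of maximal dyadic intervals in $[k,k')$.

Given an orbit, put $\Delta(I)=V(z_{r'})-V(z_r)$. If $I$ has children $I_0,I_1$, put
$$e(I)=\min\big\{\Delta(I_0)^++\Delta(I_1)^+-\Delta(I)^+,\ |I|/M\big\}\ge0,\tag{5}$$
and set $e=0$ on leaves. Call $I$ *steep* if $|\Delta(I)|>|I|/M$. Call a leaf *clean* if none of its ancestors has a steep child.

To *bisect* $I$, pass repeatedly to the child with the larger $|\Delta|$. The resulting leaf $r$ satisfies $|\Delta(r)|\ge|\Delta(I)|/|I|$.

A *search from $k$* places independent Poisson numbers of tokens on the tree:

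- with mean $\Delta(I)^+$ on each $I\in\mathcal D[k,M)$;
- in addition, with mean $e(I)$ on each $I\subset[k,M)$.

Each token descends independently to a leaf, choosing children with probabilities proportional to $\Delta(\cdot)^+$. These weights do not both vanish at an occupied interval. The search returns the leftmost leaf reached, if there is one.

**Algorithm 1 (Half-turn $T$).** Form the local coordinates. Run the following procedure, completed as in Lemma 2. If it ends at $(w',p')$, return $(X(w'),m)$.

1. Take the orbit $z_r=\rho^rz$ and set $k=0$. If $[0,M)$ is steep, go to 5.
2. Search from $k$. If there is no token, end normally at $z_M$. Otherwise let $\tau$ be the leaf returned.
3. If $\tau$ is not clean, go to 5. Abort if $\ell$ bounces have already occurred. Otherwise continue with probability $\min\{1,q(\mathcal SBz_\tau)/q(z_\tau)\}$, and abort with the remaining probability.
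4. *(Bounce.)* Switch to the orbit whose point of index $\tau+1$ is $Bz_\tau$. If $\tau$ is not clean for this orbit, go to 5. Otherwise set $k=\tau+1$ and go to 2.
5. *(Kick.)* Bisect the steep interval just found, reaching a leaf $r$. Propose $\rho^{M-r}\mathcal K_\pm z_r$, where $\pm$ is the sign of $\Delta(r)$.

One step of the integrator is $TR$. We also need a step that redraws the position given the midpoint.

**Algorithm 2 (Redraw $Q$).** Form the local coordinates.

1. If $V(p)-V(w)\le1$, end this step normally at $z$. Otherwise bisect $[0,M/2)$ on the orbit $z_r=\rho^rz$, reaching a leaf $r$. Propose $\rho^{M/2-r}\mathcal K_\pm z_r$, where $\pm$ is the sign of $\Delta(r)$. Complete this step as in Lemma 2, then discard the momentum.
2. Make $7\ell$ independence Metropolis steps on $w$, with proposal $\gamma$ and target proportional to $e^{-V}\gamma$. Return $(X(w),m)$.

**Algorithm 3 (Forward move $F$).** On input $x$, draw $m\sim\mathcal N(x,a^2I_d)$. Perform the following *round* $\ell$ times.

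1. Apply $Q$ and then $R$.
2. Draw $n\in\{1,\dots,N\}$ with probability $\omega_n\propto(N+1-n)^2$, and apply $(TR)^{n-1}$.
3. With probability $1/3$ each, do nothing, apply $R$, or redraw $m\sim\mathcal N(x,a^2I_d)$.

Finally apply $Q$ and return the position. Abort if a subroutine aborts, or if the output is farther than $10\sqrt{D/K}$ from the input.

**Lemma 3 (Adjustability).** *The kernels $T$ and $Q$ are adjustable for $\Pi$. For every potential and every input, they and their adjoints use at most $C\ell^3$ expected queries.*

The proof is in Section 3.1. It follows that $F$ is adjustable for $\mu$. Let $P_1$ run $F$ or $F^\dagger$ with equal probability, returning its input after an abort.

Very distant states are handled by an ordinary Metropolis–Hastings kernel $P_0$ with proposal
$$\tfrac12\mathcal N(x^\circ,L^{-1}I_d)+\tfrac12\mathcal N(x,4K^{-1}I_d).$$
Here $x^\circ$ is obtained from $x$ by $\lceil\kappa\log(1+|\nabla U(x)|^2/K)\rceil$ gradient descent steps of size $1/L$. The sampler is
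$$P=P_0P_1P_0 .$$

**Theorem 4 (Reversibility).** *For every $U\in C^1(\mathbb R^d)$ with $e^{-U}$ integrable, and every choice of $0<K\le L$, a transition of $P$ uses almost surely finitely many queries, and $P$ is reversible with respect to $\mu$.*

*Proof.* Both properties hold for $P_0$. By Lemma 3 they hold for $P_1$. A palindromic product of reversible kernels is reversible. ∎

### 2.4. Assumptions

All remaining estimates in Sections 2 and 3, apart from the proof of Lemma 3, assume the following with the constants used for tuning.

- **A.1** $U$ is $K$-strongly convex.
- **A.2** $\nabla U$ is $L$-Lipschitz.

The algorithm commutes with translations and uses only differences of values of $U$. In the proofs we may therefore take $\min U=U(0)=0$. Then
$$\tfrac K2|x|^2\le U(x),\qquad 2KU(x)\le|\nabla U(x)|^2\le2LU(x),\qquad U(y)\le2U(x)+L|y-x|^2.\tag{6}$$

We use standard properties of a $1$-strongly log-concave law $\lambda$ [4]. Its covariance is at most $I_d$, and its Lipschitz functions have Gaussian concentration. Moreover $\mathcal W_2(\nu,\lambda)^2\le2\,\mathrm{KL}(\nu|\lambda)$, and the right side is at most the Fisher information of $\nu$ relative to $\lambda$. These facts apply to $\Pi_m$ after scaling by $1/a$.

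### 2.5. One Step from an Arbitrary State

Call $m$ *good* if $|\nabla U(m)|\le10\sqrt{LD}$. Call $(x,m)$ *good* if, in addition, $y=(x-\hat m)/a$ satisfies $|y|\le6\sqrt D$. These are only size conditions. They do not restrict where $x$ lies relative to the fine structure of $U$.

**Lemma 5 (A priori bounds).** *Suppose that A.1–A.2 hold.*

*(i) Under $\mu_a$, the midpoint is good except with probability $2e^{-5D}$.*

*(ii) Let $m$ be good and $x\sim\Pi_m$. Then $\mathcal W_2(\operatorname{Law}(y),\gamma)\le1$, and $(x,m)$ is good except with probability $e^{-5D}$.*

*(iii) If $U(x)\le D$, then $\mathcal N(x,a^2I_d)\le e^{3D}\mu_a$. For $m\sim\mathcal N(x,a^2I_d)$, the pair $(x,m)$ is good except with probability $\eta$.*

Say that a run of $T$ *fails* if its input is not good, if $\max(|\zeta|,|p|)>5\sqrt D$, or if it aborts. For the analysis, define a Markov kernel $\tilde T$ that runs $T$ and, on failure, returns an independent draw from $\Pi_m$ as the new position.

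**Lemma 6 (One-step estimates).** *Suppose that A.1–A.2 hold.*

*(i) From every good pair, $T$ fails with probability at most $C\eta$.*

*(ii) From every good pair, the position returned by $Q$ can be coupled to an exact draw from $\Pi_m$ so that they agree except with probability $C\ell\eta$.*

*(iii) Let $(x,m)\sim\nu$ with $\nu\le e^{4D}\Pi$, and let $x'$ be the position returned by $\tilde T$. Then*
$$\mathbb E\big|\mathbb E[x+x'-2\bar x(m)\mid m]\big|^2\le Ca^2\ell^{10}d^{-1}\big(1+\mathrm{KL}(\nu|\Pi)\big).$$

These lemmas are proved in Sections 3.2 and 3.3.

For each $m$, the runs that do not fail map $\Pi_m$ to a measure bounded by $\Pi_m$, because $T$ is adjustable at fixed $m$. For good $m$, the failed runs have mass at most $C\eta$. For other $m$, every run fails. Hence $\Pi\tilde T\le(1+C\eta)\Pi$, and data processing gives
$$\mathrm{KL}(\nu\tilde T|\Pi)\le\mathrm{KL}(\nu\tilde T|\Pi\tilde T)+C\eta\le\mathrm{KL}(\nu|\Pi)+C\eta.\tag{7}$$

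### 2.6. Entropy Contractivity

**Lemma 7 (Entropy and conditional means).** *Suppose that A.1–A.2 hold. Let $\sigma$ be a law of pairs $(x,m)$ with bounded density relative to $\Pi$ and with $\mathbb E_\sigma[m\mid x]=x$. Then its marginals $\sigma^x,\sigma^m$ satisfy*
$$\mathrm{KL}(\sigma^m|\mu_a)+2\,\mathrm{KL}(\sigma^x|\mu)\le2\,\mathrm{KL}(\sigma|\Pi)+\frac{\mathbb E_\sigma\big|\mathbb E_\sigma[x\mid m]-\bar x(m)\big|^2}{Ka^4}.$$

The proof is in Section 3.4. Data processing alone would bound the left side by $3\,\mathrm{KL}(\sigma|\Pi)$. The improvement from $3$ to $2$ produces the contraction.

An *ideal round* is a round in which $T$ is replaced by $\tilde T$, and $Q$ by an exact draw from $\Pi_m$.

**Theorem 8 (Entropy contractivity).** *Suppose that A.1–A.2 hold. Let the midpoint at the start of an ideal round have law $\lambda\le2e^{3D}\mu_a$, and let $\lambda'$ be its law at the end. Then*
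$$\mathrm{KL}(\lambda'|\mu_a)\le\tfrac9{10}\mathrm{KL}(\lambda|\mu_a)+C/\ell.$$

*Proof.* Run the trajectory to its maximal length. It visits
$$(x_1,m_0),\ (x_1,m_1),\ (x_2,m_1),\ \dots,\ (x_N,m_N),\qquad m_{k-1}+m_k=2x_k .$$
By (3), $N\le d\le e^{\ell/100}$. So all these pairs have laws at most $e^{4D}\Pi$. By (7), their relative entropies are at most $\mathcal H:=\mathrm{KL}(\lambda|\mu_a)+1/\ell$. Define
$$\sigma=\sum_{k=1}^N\frac{\omega_k}2\big(\operatorname{Law}(x_k,m_{k-1})+\operatorname{Law}(x_k,m_k)\big).$$
This law is invariant under $R$, so $\mathbb E_\sigma[m\mid x]=x$. By convexity, $\mathrm{KL}(\sigma|\Pi)\le\mathcal H$.

Put $b_k=\mathbb E[x_k-\bar x(m_k)\mid m_k]$ and $b_k'=\mathbb E[x_{k+1}-\bar x(m_k)\mid m_k]$, and set $\omega_{N+1}=0$. The initial redraw gives $b_0'=0$. Group the terms of $\sigma$ by the index of their midpoint. Conditioning on this index as well as on $m$, Jensen's inequality gives
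$$\begin{aligned}
\mathbb E_\sigma\big|\mathbb E_\sigma[x\mid m]-\bar x(m)\big|^2
&\le\sum_{k=1}^N\frac{\mathbb E|\omega_kb_k+\omega_{k+1}b_k'|^2}{2(\omega_k+\omega_{k+1})}\\
&\le\sum_{k=1}^{N-1}\omega_{k+1}\mathbb E|b_k+b_k'|^2+\sum_{k=1}^N\frac{(\omega_k-\omega_{k+1})^2}{\omega_k}\mathbb E|b_k|^2 .
\end{aligned}$$
Lemma 6(iii) bounds the first sum. For the second, Talagrand's inequality for $\Pi_m$ gives $\mathbb E|b_k|^2\le2a^2\mathcal H$, and
$$\sum_k(\omega_k-\omega_{k+1})^2/\omega_k\le 4N/(N^3/3)=12/N^2.$$
Now use $N^2Ka^2\ge100$, $Ka^2=\beta/\kappa$ and (3). Lemma 7 yields
$$\mathrm{KL}(\sigma^m|\mu_a)+2\,\mathrm{KL}(\sigma^x|\mu)\le2.24\,\mathcal H+C\kappa\ell^{13}d^{-1/2}(1+\mathcal H)\le2.4\,\mathcal H+C/\ell .$$
The last step of the round gives $\lambda'=\frac23\sigma^m+\frac13\sigma^x*\mathcal N(0,a^2I_d)$. By convexity and data processing,
$$\mathrm{KL}(\lambda'|\mu_a)\le\tfrac12\mathrm{KL}(\sigma^m|\mu_a)+\tfrac16\big(\mathrm{KL}(\sigma^m|\mu_a)+2\,\mathrm{KL}(\sigma^x|\mu)\big)\le\tfrac9{10}\mathcal H+C/\ell.\qquad∎$$

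### 2.7. Total Variation Complexity

**Theorem 9 (Complexity from every starting point).** *Suppose that A.1–A.2 hold with the constants $K,L$ used to tune $P$. For every $x\in\mathbb R^d$ and $n\ge1$,*
$$\|P^n(x,\cdot)-\mu\|_{\rm TV}\le(15/16)^n,$$
*and the expected number of queries in these $n$ transitions is at most (1). The spectral gap of $P$ in $L^2(\mu)$ is at least $1/16$.*

*Proof.* Let $\mathcal C=\{U\le D\}$.

*Step 1: the forward move from $\mathcal C$.* Start Algorithm 3 at $x\in\mathcal C$, using ideal rounds and an exact final redraw, and ignoring the displacement test. By Lemma 5(iii), every pair after the first redraw has law at most
$$e^{3D}(1+C\eta)^{\ell N}\Pi\le2e^{3D}\Pi.$$
By Theorem 8, the output has relative entropy at most $3D(9/10)^\ell+C/\ell\le C'/\ell$ with respect to $\mu$.

By Lemma 5, each input to a redraw or a half-turn is good except with probability $C\eta$. By Lemma 6, the actual and ideal runs can therefore be coupled to agree except with probability $C\ell(N+\ell)\eta\le1/\ell$.

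Finally, $|x|\le\sqrt{2D/K}$ and $\int|y|^2\mu(dy)\le d/K$. So the displacement test excludes a set of $\mu$-measure at most $1/\ell$. For large $\ell$, Pinsker's inequality gives
$$F(x,A)\ge\mu(A)-\tfrac14\qquad\text{for all }x\in\mathcal C\text{ and measurable }A.\tag{8}$$

*Step 2: reaching $\mathcal C$.* Each gradient step multiplies $U$ by at most $1-1/\kappa$, so (6) gives $U(x^\circ)\le1/2$. For $y\sim\mathcal N(x^\circ,L^{-1}I_d)$ we get $\mathbb EU(y)\le d$. Thus $P_0$ proposes a point with $U(y)\le2d$ with probability at least $1/4$.

If $x\in\mathcal C$, the next state is then in $\mathcal C$ whether or not $y$ is accepted. Suppose that $x\notin\mathcal C$. The forward proposal density is at most $(L/2\pi)^{d/2}$. The reverse density is at least $\frac12(K/8\pi)^{d/2}e^{-K|x-y|^2/8}$. By (6), the logarithm of the Metropolis ratio is at least
$$\tfrac12U(x)-\tfrac32U(y)-\tfrac d2\log(4\kappa)-\log2\ge0.$$
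Hence $P_0(x,\mathcal C)\ge1/4$ for every $x$.

*Step 3: convergence.* By (8), $8P_0P_1(x,A)\ge\mu(A)-1/4$ for all $x$ and $A$. So the measure $\big(8P_0P_1(x,\cdot)\big)\wedge\mu$ has mass at least $3/4$. Two such measures overlap in mass at least $1/2$. It follows that
$$\sup_{x,y}\|P(x,\cdot)-P(y,\cdot)\|_{\rm TV}\le15/16 .$$
This bound persists when the appended coordinates are drawn and dropped. Iteration and invariance give the convergence claim.

For bounded $f$ of mean zero, $\|P^nf\|_{L^2(\mu)}=O((15/16)^n)$. By reversibility, the spectral measure of $f$ is supported in $[-15/16,15/16]$. This gives the spectral gap.

*Step 4: cost.* By Lemma 3, $P_1$ uses at most $C\ell^4N$ expected queries from any state. In terms of the original dimension, this is at most $C(\kappa^{1/2}d^{1/4}+\kappa)\ell^{13}$.

Put $G=\log(1+U)$. By (6), $G(y)\le G(x)+\log(2+L|y-x|^2)$. The displacement test therefore gives $P_1G\le G+C\ell$. Appending coordinates also raises $G$ by at most $C\ell$ on average.

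A proposal $y$ of $P_0$ satisfies $\mathbb E(G(y)-G(x))^+\le C\ell$. Hence $P_0$, which computes $x^\circ$ and $y^\circ$, costs at most $C\kappa(\ell+G(x))$ expected queries. Together with Step 2, the same estimate gives $P_0G\le\frac34G+C\ell$. Summing this geometric recursion over $n$ transitions proves (1). ∎

## 3. Proofs

### 3.1. Proof of Adjustability

*Proof of Lemma 3.* Fix $m$ and $g$. We first find the law of a search from $k$. Put
$$\Lambda(I)=\Delta(I)^++\sum_{I'\subset I}e(I'),\qquad s[k,k')=\exp\Big(-\sum_{I\in\mathcal D[k,k')}\Lambda(I)\Big),$$
where the first sum includes $I'=I$. There is no token with probability $s[k,M)$.

Let $\tau\ge k$ be clean. At each ancestor $I$ of $\tau$, neither child is steep, so the minimum in (5) equals its first argument. Suppose that tokens arrive at $I$ with mean $\Delta(I)^+$. After the additional $e(I)$, their mean is $\Delta(I_0)^++\Delta(I_1)^+$. They therefore arrive at each child $I_i$ with mean $\Delta(I_i)^+$.

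Apply this inductively, starting at the member of $\mathcal D[k,M)$ that contains $\tau$. Each $I\in\mathcal D[k,\tau)$ either belongs to $\mathcal D[k,M)$ or is a left sibling along this descent. So the numbers of tokens ending in these intervals and at $\tau$ are independent Poisson variables, with means $\Lambda(I)$ and $\Delta(\tau)^+$. Hence
$$\mathbb P(\text{the search returns }\tau)=s[k,\tau)\,q(z_\tau).\tag{9}$$

Now fix a set $\mathcal T$ of at most $\ell$ leaves. It determines a path $z_0,\dots,z_M$ that applies $B$ at the indices in $\mathcal T$ and $\rho$ at all others. The map $\Phi_{\mathcal T}:z_0\mapsto z_M$ is a volume-preserving bijection. By (9), the probability of ending normally along this path is the product of:

- the factors $s[k,k')$ over its maximal stretches without bounces;
- the factors $\min\{q(z_\tau),q(\mathcal Sz_{\tau+1})\}$ over $\tau\in\mathcal T$;
- the indicator that each $\tau\in\mathcal T$ is clean for its incoming and outgoing orbits;
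- if $\mathcal T$ is empty, the indicator that $[0,M)$ is not steep.

For nonempty $\mathcal T$, passing the test in step 1 already follows from cleanliness at the first bounce.

Compare this with the reversed path $r\mapsto\mathcal Sz_{M-r}$. Reversal reflects the dyadic tree and changes the sign of each $\Delta$. It preserves steepness and the bounce factors. It also preserves $e$, since the first argument in (5) equals $\frac12(|\Delta(I_0)|+|\Delta(I_1)|-|\Delta(I)|)$.

The only change is that $\Delta(I)^+$ becomes $(-\Delta(I))^+$ in $\Lambda(I)$. Bounces preserve $V$, and all steps preserve $|z|$. So the forward probability is $e^{H(z_0)-H(z_M)}$ times the reverse probability. Summing over $\mathcal T$ shows that the kernel $S$ of normal endings is adjustable, with $S^\dagger=\mathcal SS\mathcal S$.

A proposal in step 5 has the form $\rho^{M-r}\mathcal K_\pm\rho^{r-M}\Phi_{\mathcal T}(z)$. There are at most $2M(M+1)^\ell\le e^{2\ell^2-\ell}$ such maps, so Lemma 2 applies to $T$. It also applies to step 1 of $Q$, whose normal endings restrict the identity kernel to a set. Step 2 of $Q$ is reversible.

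It remains to count queries. No interval in $\mathcal D[k,M)$ is steep when a search starts. For $k=0$ this follows from step 1, and otherwise from cleanliness of the leaf $k-1$ in step 4. Tokens of the first kind thus have total mean at most $1$. Tokens of the second kind are obtained by thinning candidates with means $|I|/M$, whose total is at most $2\ell$.

A token, a cleanliness test and a bisection each cost $O(\ell)$ queries. There are at most $\ell+1$ searches, so $T$ costs $O(\ell^3)$. The redraw costs $O(\ell)$, as does inverting a proposal map. The bounds for the adjoints follow. ∎

### 3.2. A Priori Bounds

*Proof of Lemma 5.* (i) Exponentiate and integrate $U(x-\theta)\le U(x)-\langle\theta,\nabla U(x)\rangle+L|\theta|^2/2$. This gives $\mu(e^{\langle\theta,\nabla U\rangle})\le e^{L|\theta|^2/2}$. Averaging over $\theta\sim\mathcal N(0,I_d/(2L))$ gives $\mu(e^{|\nabla U|^2/(4L)})\le2^{d/2}$.

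Thus $|\nabla U(x)|\le5\sqrt{LD}$ except with probability $e^{-5D}$. Likewise $|v|\le5\sqrt D$ except with probability $e^{-5D}$. These two bounds imply that $m=x+av$ is good.

(ii) The law of $y$ is $1$-strongly log-concave. Its potential has gradient $y+a(\nabla U(\hat m+ay)-\nabla U(m))$. The Fisher information of $\gamma$ relative to this law is therefore at most
$$\beta^2\big(\sqrt d+a|\nabla U(m)|\big)^2\le\beta^2\big(\sqrt d+10\sqrt{\beta D}\big)^2\le1.$$
This proves the Wasserstein bound. It follows that $\mathbb E|y|\le\sqrt d+1$, and concentration gives the tail bound.

(iii) By (6), $\int e^{-U}\le(2\pi/K)^{d/2}$. Jensen's inequality and (6) show that the density of $\mu_a$ at $m$ is at least
$$(K/2\pi)^{d/2}e^{-U(m)-\beta d/2}\ge(K/2\pi)^{d/2}e^{-2D-L|m-x|^2-\beta d/2}.$$
Since $L\le1/(2a^2)$, the required density ratio is at most $(\kappa/\beta)^{d/2}e^{2D+\beta d/2}\le e^{3D}$.

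If $|m-x|\le5a\sqrt D$, then $m$ is good by (6), and $|y|\le5\sqrt D+10\sqrt{\beta D}\le6\sqrt D$. ∎

### 3.3. Proof of the One-Step Estimates

*Proof of Lemma 6.* Fix a good pair. Assume $|\zeta|,|p|\le5\sqrt D$, which fails with probability at most $2\eta$. Define
$$\Gamma(y)=a\nabla U(\hat m+ay)-\int a\nabla U(\hat m+ay')\,\gamma(dy').$$
This map is $\beta$-Lipschitz and has Gaussian mean zero. The vector $o=a(\nabla U(m)-g)$ satisfies
$$|o|\le\beta(10\sqrt{\beta D}+5\sqrt D)+\delta\le1.$$
We have
$$X(w)=\hat m+a(w+o),\qquad \nabla V(w)=\Gamma(w+o)-\Gamma(\zeta)-u.\tag{10}$$
The initial position is $w=y-o$, so $|z|\le9\sqrt D$. Rotations and bounces preserve $|z|$. Since $\beta\sqrt D=\ell^{-5/2}$ and $|u|=\delta=\ell^{-2}$, (10) gives
$$\delta/2\le|\nabla V|\le2\delta\quad\text{on the ball }\mathcal B=\{|w|\le10\sqrt D\}.\tag{11}$$
A kick has length at most $2\delta\ell^3=2\ell$, so positions after a kick also lie in $\mathcal B$.

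On any orbit visited, put $\dot V_r=\langle\nabla V(w_r),p_r\rangle$. Taylor's formula gives $\Delta(r)=\dot V_r\sin t+O(t^2\sqrt D)$. Since $\sqrt D/M$ is exponentially small in $\ell$, it follows that:

- at a leaf that is not steep, $|\dot V_r|\le1/2$;
- at a steep leaf, $\dot V_r$ has the sign of $\Delta(r)$, and $|\dot V_r|\ge M|\Delta(r)|/4\ge1/4$.

Bounces occur only at clean leaves, which are not steep. By (11), a bounce therefore adds to $p$ a multiple of $\nabla V$ with coefficient at most $4\ell^4$ in absolute value and length at most $2\ell^2$. It also omits one rotation, which has an effect of size at most $t|z|$.

So at equal indices, every orbit visited is within $3\ell^3$ of the initial orbit. The final or proposed position $w'$ of the half-turn satisfies
$$w+w'=\sum_js_j\nabla V(w^{(j)})+O(\ell\sqrt D/M),\qquad\sum_j|s_j|\le5\ell^5,\tag{12}$$
where each $w^{(j)}$ is within $3\ell^3$ of a position on the initial orbit. Also $|w+w'|\le3\ell^3+2\ell$.

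*(i) Failure probability.* We first show that every proposed kick passes (4). Let $r$ be its leaf and put $\Delta_0=V(-w)-V(w)$. If step 5 was entered from step 1, bisection gives $|\Delta_0|\le M|\Delta(r)|$. Otherwise $|\Delta_0|\le1<M|\Delta(r)|$. In both cases $|\Delta_0|\le4|\dot V_r|$.

By (11), $V(w')-V(w)\le\Delta_0+7\ell$. Consequently
$$\begin{aligned}
H(z')-H(z)&=-\ell^3|\dot V_r|+\tfrac12\ell^6|\nabla V(w_r)|^2+V(w')-V(w)\\
&\le-(\ell^3-4)/4+2\ell^2+7\ell\le-2\ell^2 .
\end{aligned}\tag{13}$$

By (9), a search returns a given clean leaf with probability at most $q(z_\tau)\le1/M$. The probability of attempting more than $\ell$ bounces is thus at most
$$\binom M{\ell+1}M^{-\ell-1}\le\frac1{(\ell+1)!}\le\eta.$$

For any phase point $z$, the values $V(\rho z)$ and $V(\rho\mathcal SBz)$ have the same first-order expansion about $w$. Hence $|q(z)-q(\mathcal SBz)|\le\beta t^2|z|^2$. By (9), the probability of rejecting a bounce is at most $C\ell M\beta t^2D\le\eta$. Adding the initial abort probability $\eta$ proves (i).

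*(ii) The redraw.* Fix $\zeta$ and $u$. Let $\lambda\propto e^{-V}\gamma$, which is $\Pi_m$ in the coordinate $w$, and put $\phi=d\lambda/d\gamma$. By Lemma 5(ii), both $\lambda$ and $\gamma$ give $\mathcal B$ mass at least $1-\eta$.

Extend $V|_{\mathcal B}$ to a $2\delta$-Lipschitz function $\tilde V$. Subtract a constant from both functions so that $\gamma(\tilde V)=0$. Gaussian concentration gives
$$\gamma(|\tilde V|>1/4)\le\eta^2,\qquad\gamma(e^{-2\tilde V})\le2.$$
Let $\Omega=\mathcal B\cap\{|\tilde V|\le1/4\}$. Then $\gamma(\Omega^c)\le2\eta$, so $\gamma(e^{-V})\ge3/4$ and $\phi\le2$ on $\Omega$. By Cauchy–Schwarz, $\lambda(\Omega^c)\le3\eta$.

The position of $\rho^{M/2}z$ is $p$. If step 1 of $Q$ proposes a kick, then (13) applies with $\Delta_0=V(p)-V(w)$. The kick is accepted, and the new position is within $2\ell$ of $p$. With or without a kick, the position $w'$ after step 1 thus satisfies $V(w')\ge V(p)-1$. Hence $\phi(w')\le2e\le6$ whenever $p\in\Omega$.

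Run step 2 alongside a stationary copy, using common proposals and common uniform variables. Except with probability $C\ell\eta$, both chains stay in $\{\phi\le6\}$. From two states in this set, both accept the next proposal with probability at least $\int_\Omega(\phi/6)\,d\gamma\ge1/7$, and they agree from then on. Since $(6/7)^{7\ell}\le\eta$, (ii) follows.

*(iii) The conditional mean.* Integration by parts gives $\bar x(m)=m-a^2\Pi_m(\nabla U)$. For a run that does not fail, it follows that
$$\frac{x+x'-2\bar x(m)}a=w+w'+2\big(\mathbb E_{\Pi_m}\Gamma(y)-\Gamma(\zeta)-u\big).$$
Here $|\mathbb E_{\Pi_m}\Gamma(y)|\le\beta$ by Lemma 5(ii). Fix a unit vector $\theta$. By (10) and (12), $|\langle\theta,x+x'-2\bar x(m)\rangle|$ is at most $Ca\ell^5$ times
$$\max_{0\le r\le M}\big|\langle\theta,\Gamma(y\cos rt+p\sin rt)\rangle\big|+|\langle\theta,\Gamma(\zeta)\rangle|+|\langle\theta,u\rangle|+\beta\ell^3 .$$
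Let $f(y)$ be the unrestricted expectation of this nonnegative quantity over $p,\zeta,u$. The function $f$ is $\beta$-Lipschitz.

For $y\sim\gamma$, each inner product in the maximum is centered and sub-Gaussian with parameter $\beta$. Therefore
$$\gamma(f)\le C\big(\beta\sqrt{\log M}+\delta d^{-1/2}+\beta\ell^3\big)\le Cd^{-1/2}.$$
Let $\nu_m$ be the conditional law of $x$ given a good $m$. Lemma 5(ii) and Talagrand's inequality give
$$\mathbb E[f(y)\mid m]\le Cd^{-1/2}+\beta\big(1+\sqrt{2\,\mathrm{KL}(\nu_m|\Pi_m)}\big).$$
Take the supremum over $\theta$ at fixed $m$, square, and average over $m$. Since $\beta^2\le1/d$, the runs that do not fail contribute at most the asserted bound.

On failure, $x'$ has conditional mean $\bar x(m)$. The squared $L^2$-norm of the remaining contribution is thus at most $\mathbb E[|x-\bar x(m)|^2;\text{failure}]$. By Lemma 5, part (i) and $\nu\le e^{4D}\Pi$, failure has probability at most $C\eta$. Concentration under $\Pi_m$ gives
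$$\nu\big(|x-\bar x(m)|>a(\sqrt d+s)\big)\le e^{4D-s^2/2},$$
so $\mathbb E|x-\bar x(m)|^4\le Ca^4D^2$. By Cauchy–Schwarz and (3), this contribution is at most $Ca^2D\eta^{1/2}\le a^2/d$. ∎

### 3.4. Proof of the Entropy Inequality

We use Fathi's symmetrized Talagrand inequality [13], a dual form of the functional Santaló inequality. *If $\lambda_1,\lambda_2$ are probability measures on $\mathbb R^d$ and $\lambda_1$ is centered, then*
$$\mathcal W_2(\lambda_1,\lambda_2)^2\le2\,\mathrm{KL}(\lambda_1|\gamma)+2\,\mathrm{KL}(\lambda_2|\gamma).\tag{14}$$

*Proof of Lemma 7.* Let $e^{-W}$ be the density of $\mu_a$. Differentiation gives
$$\nabla W(m)=\frac{m-\bar x(m)}{a^2},\qquad \nabla^2W(m)=\frac{I_d}{a^2}-\frac{\operatorname{Cov}(\Pi_m)}{a^4}\succeq\frac{K}{1+Ka^2}I_d\succeq\frac K2I_d .$$
Here we used $\operatorname{Cov}(\Pi_m)\preceq(K+a^{-2})^{-1}I_d$.

Let $\psi$ be the Brenier map from $\sigma^m$ to $\mu_a$. It is the gradient of a convex function. It is almost everywhere invertible, since both measures have densities. Writing $\sigma^m$ also for the Lebesgue density, put
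$$\theta(m)=\psi(m)-m,\qquad j(m)=\log\sigma^m(m)+W(\psi(m)).$$
All expectations below are under $\sigma$. They are finite because $d\sigma/d\Pi$ is bounded.

Let $\sigma_x$ be the conditional law of $m$ given $x$, and let $\gamma_x=\mathcal N(x,a^2I_d)$. The density of $\psi_\#\sigma_x$ relative to $\mu_a$ is $(d\sigma_x/d\sigma^m)\circ\psi^{-1}$. Hence
$$\mathrm{KL}(\psi_\#\sigma_x|\gamma_x)=\mathrm{KL}(\sigma_x|\gamma_x)+\int\Big(\frac{|\theta|^2+2\langle\theta,m-x\rangle}{2a^2}-j\Big)d\sigma_x .$$
Being a convex gradient, $\psi$ is also an optimal map from $\sigma_x$ to $\psi_\#\sigma_x$. By hypothesis, $\sigma_x$ has mean $x$. So (14), translated and rescaled, gives
$$\int\frac{|\theta|^2}{2a^2}\,d\sigma_x\le\mathrm{KL}(\sigma_x|\gamma_x)+\mathrm{KL}(\psi_\#\sigma_x|\gamma_x).$$
The terms $|\theta|^2$ cancel. Averaging over $x$ and using the chain rule for entropy, we obtain
$$\mathbb Ej\le2\big(\mathrm{KL}(\sigma|\Pi)-\mathrm{KL}(\sigma^x|\mu)\big)+a^{-2}\,\mathbb E\langle\theta,m-x\rangle .$$
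On the other hand, strong convexity of $W$ gives
$$\mathrm{KL}(\sigma^m|\mu_a)=\mathbb E\big[j+W(m)-W(m+\theta)\big]\le\mathbb Ej-a^{-2}\,\mathbb E\langle\theta,m-\bar x(m)\rangle-\tfrac K4\mathbb E|\theta|^2 .$$
Combine the last two inequalities. The terms containing $\theta$ are
$$a^{-2}\,\mathbb E\big\langle\theta,\bar x(m)-\mathbb E[x\mid m]\big\rangle-\tfrac K4\mathbb E|\theta|^2\le\frac{\mathbb E\big|\mathbb E[x\mid m]-\bar x(m)\big|^2}{Ka^4}.\qquad∎$$

## Appendix A. Sharpness of the Dimension Exponent

For completeness we show that the exponent in (1) cannot be improved, even from a warm start. Here the current state counts as the first query of each transition. The argument uses Gaussian conditioning on adaptive linear measurements, as in [3, 22].

**Proposition 10.** *There is $c>0$ such that the following holds for all large $d$. Consider a sampler with almost surely finitely many queries per transition, whose kernel $P$ preserves $\mu$ whenever $U$ is smooth and $U-|x|^2/2$ is bounded. There are a potential with $\frac23I_d\preceq\nabla^2U\preceq\frac43I_d$ and an initial law $\nu\le6\mu$ with this property: if $\|\nu P^n-\mu\|_{\rm TV}\le1/10$, then the first $n$ transitions use at least $c(d/\log d)^{1/4}$ expected queries.*

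*Proof.* We hide a step of height $\log4$ in a random rough potential. A sampler that often crosses the step without detecting it cannot preserve its target.

*The potentials.* Let $s=\lfloor c_1(d/\log d)^{1/4}\rfloor$. Fix a smooth nondecreasing $\chi$ that equals $0$ on $(-\infty,1/4]$ and $1$ on $[3/4,\infty)$. For $j=(i,r)$ with $1\le i\le d$ and $0\le r<s$, put $\chi_j(x)=\chi(sx_i-r)$ and $A_j=\{x_i<r/s\}$. Call $\{r\le sx_i<r+1\}$ the slab $j$. Define
$$U_\xi(x)=|x|^2/2+d^{-1/2}\sum_j\xi_j\chi_j(x).$$

Draw $(x,\xi)$ with density proportional to $e^{-U_\xi(x)-|\xi|^2/2}$. Given $\xi$, the point $x$ has the target law. Given $x$, the vector $\xi$ is Gaussian with identity covariance and with means bounded by $d^{-1/2}$.

Call $\xi$ *tame* if $\max_j|\xi_j|\le4\sqrt{\log d}$. This fails with probability at most $1/d$. For small $c_1$, tame potentials satisfy the Hessian bounds, and the perturbation in each coordinate has oscillation at most $1/3$. So they also satisfy $\mu(A_j)\ge0.35$ and $\mu(A_j^c)\ge0.1$.

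*What the queries reveal.* Run one transition $x\to x'$ with potential $U_\xi$, and let $n_*$ be its number of queries. Given $x$, let $\xi^0$ be $\xi$ minus its mean. At each query, reveal the value of $U_\xi$ and the at most $d$ coefficients whose slabs contain the query point. These data determine the gradient.

After $k$ queries, the revealed data amount to the projection $\mathsf P_k\xi^0$ onto a predictably chosen subspace. By induction, the orthogonal component remains standard Gaussian.

Put $\alpha=\sqrt d\log4$ and $q_j=\mathbb E\min\{1,\alpha^2|\mathsf P_\infty e_j|^2\}$, where $e_j$ is a coordinate vector. The final subspace is spanned by at most $dn_*$ coordinate vectors and $n_*$ further vectors. Since $\alpha^2\le2d$,
$$\frac1{ds}\sum_jq_j\le\mathbb E\min\{1,3n_*/s\}.\tag{15}$$

Let $\mathbb P_j$ describe the run from the same $(x,\xi)$ with potential $U_{\xi+\alpha e_j}=U_\xi+(\log4)\chi_j$. On the record consisting of $x$, the sampler's randomness and the revealed data, its likelihood ratio is $Z=e^{Y_\infty-v_\infty/2}$. Here $Y_k=\alpha\langle\mathsf P_k\xi^0,e_j\rangle$ is a martingale with predictable variance $v_k=\alpha^2|\mathsf P_ke_j|^2$.

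Stop at the time $\tau$ just before $v_k$ exceeds $1$, with $\tau=\infty$ if it never does. Put $O=\{v_\infty>1\}$. Then $\mathbb P(O)\le q_j$, $\mathbb EY_\tau=0$ and $\mathbb EY_\tau^2=\mathbb Ev_\tau\le q_j$. Hence
$$1-\mathbb E\sqrt Z\le\mathbb P(O)+\mathbb E[v_\tau/4-Y_\tau/2;\,O^c]\le q_j+q_j/4+q_j/2 .$$
So $\|\sqrt Z-1\|_{L^2}\le2\sqrt{q_j}$. For every event $E$ determined by $(x,x')$, this gives
$$\big|\sqrt{\mathbb P_j(E)}-\sqrt{\mathbb P(E)}\big|\le2\sqrt{q_j}.\tag{16}$$

*Balance of crossings.* Let $E_+=\{x\in A_j,x'\notin A_j\}$ and $E_-=\{x\notin A_j,x'\in A_j\}$. Invariance for $U_\xi$ gives $\mathbb P(E_+)=\mathbb P(E_-)=:f_j$. Invariance for $U_{\xi+\alpha e_j}$ gives
$$\mathbb P_j(E_+)=\mathbb E_j[4^{-\chi_j(x)};E_-]\le\tfrac14\mathbb P_j(E_-)+q_j,$$
because $x$ lies in slab $j$ with probability at most $q_j$. By (16), $\sqrt{f_j}\le\frac12\sqrt{f_j}+4\sqrt{q_j}$. Thus $f_j\le64q_j$.

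Let $n(\xi)=\mathbb E[n_*\mid\xi]\ge1$. By (15) and Jensen's inequality, there are a tame $\xi$ and an index $j$ for which the stationary probability $f$ of $E_-$ satisfies $f\le Cn(\xi)/s$.

For this target take $\nu=\frac12\mu+\frac12\mu(\cdot\mid A_j^c)\le6\mu$. Then $\nu P^n(A_j)\le\frac12\mu(A_j)+5nf$, so accuracy $1/10$ requires $nf\ge0.015$. Since $\nu P^k\ge\mu/2$ for all $k$, the expected cost is at least $n\,n(\xi)/2\ge s/C$. ∎
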